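# Guarded Ontology-Mediated Queries Are Expressively Complete: Homomorphism Preservation for Guarded coNP and Stable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenu, ten Cate, Lutz and Wolter showed that queries consisting of an equality-free guarded ontology and a union of conjunctive queries have the expressive power of frontier-guarded disjunctive datalog. We strengthen this to an expressive completeness theorem. Over finite instances of any schema, these are exactly the homomorphism-preserved queries definable in universal guarded second-order logic, with no restriction on the first-order part. This remains true when the quantified relations must be minimal with respect to a universal condition. Consequently, stable negation and inequality can be eliminated from every frontier-guarded disjunctive datalog program whose query is preserved under homomorphisms. The translations do not increase the maximal arity of the auxiliary relations.

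## 1. Introduction

In ontology-based data access (OBDA), a database query is evaluated together with a logical theory that describes the application domain. The pair is called an *ontology-mediated query*. To choose a language for such queries, one wants to know what it can express and what it leaves out.

Bienvenu, ten Cate, Lutz and Wolter [3] answered the first question for unions of conjunctive queries (UCQs). With ontologies in the description logic $\mathcal{ALC}$, one obtains monadic disjunctive datalog, or equivalently the complement of the logic MMSNP. With ontologies in the guarded fragment GF or the guarded negation fragment GNFO, one obtains frontier-guarded disjunctive datalog, or equivalently the complement of GMSNP.

These target languages are syntactically narrow. After guessing some relations, they check a condition that is universal, monotone in the data, and free of inequality. The restrictions ensure that every query is preserved under homomorphisms. The aim of this paper is to show that preservation is all they cost:

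> Over finite instances of any schema, (GF,UCQ) expresses exactly the queries that are preserved under homomorphisms and definable in universal guarded second-order logic.

In Section 3, we state a stronger form of this result. It keeps track of the arity of the guessed relations, and it allows them to be minimized subject to a universal condition. It thereby covers frontier-guarded disjunctive datalog with arbitrary negation and inequality under the stable model semantics. By the saturation technique of [7], even monadic programs of this kind define $\Pi^p_2$-complete queries. Those that are preserved under homomorphisms turn out to need neither negation nor inequality.

In Section 4, we prove the underlying preservation theorem. The obstacle is that guessed relations need not respect homomorphisms, even when the query does. We use a Ramsey argument to find a region in which they do, and a locality argument to exchange that region for any first-order equivalent one.

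In Section 5, we show that three natural relaxations of the hypotheses make the theorem false, and that each additional arity yields more queries. The longer proofs are given in full in the appendix.

**Related Work.** Rossman proved the homomorphism preservation theorem for first-order logic on finite structures [17], and later an equi-rank version [18]. We use the main technical result of [17]. Feder and Vardi [9] proved preservation theorems for datalog and for fragments of strict NP, where the first-order part is universal from the start. Our last step follows their idea of removing inequalities by duplicating elements. Syntactic forms for homomorphism-closed second-order logic appear in [4]. Homomorphism-closed classes in full guarded second-order logic are studied in [5], and they reach every level of the polynomial hierarchy [12]. We know of no earlier characterization of GMSNP by preservation that covers unrestricted arities or stable models.

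Modifying a structure after its relations have been guessed goes back to Ajtai and Fagin [2]. Otto [15] used locally acyclic structures to prove expressive completeness for GF. Our Ramsey lemma iterates the partite construction of Nešetřil and Rödl, a strategy also used in [13, 16]. The girth Ramsey theorem of Reiher and Rödl [16] gives much tighter local control, for linear hypergraphs. We need arbitrary overlaps between facts, and we isolate a weaker property that has a short proof in every arity.

## 2. Preliminaries

**Schemas, Instances, and Queries.** Schemas are finite, and their symbols have positive arity. Structures are finite and non-empty, and substructures are induced. An *instance* $D$ is a finite non-empty set of facts, viewed as a structure on its active domain. A query $q$ is *preserved under homomorphisms* if $h(q(D))\subseteq q(D')$ for every homomorphism $h:D\to D'$. A class $\mathcal C$ is *closed under inverse homomorphisms* if $A\to B$ and $B\in\mathcal C$ imply $A\in\mathcal C$.

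Ontology-mediated queries and the languages (GF,UCQ), (GNFO,UCQ) and ($\mathcal{ALC}$,UCQ) are defined as in [3]. In particular, GF and GNFO are equality-free except for trivial guards.

A set of elements is *guarded* if it has at most one element or all its elements occur in one fact. A relation has *width $k$* if the entries of each of its tuples form a guarded set of size at most $k$.

**Disjunctive Datalog.** A rule has a disjunction of atoms as its head. Its body consists of atoms, negated atoms and inequalities, and every variable occurs in a positive body atom. The predicate $\mathsf{goal}$, which may be nullary, occurs only as the single head atom of *goal rules*. The other head predicates are the IDB predicates.

A program is *frontier-guarded* if, in each non-goal rule, the variables of each head atom occur together in a positive body atom. It has *width $k$* if its IDB predicates have arity at most $k$. It is *positive* if it uses neither negation nor inequality.

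A *stable model* on $D$ is an expansion $M$ of $D$ that satisfies the non-goal rules, such that no proper subset of its IDB facts satisfies them when negated atoms are still evaluated in $M$ [8]. A tuple is an answer if, in every stable model, some goal rule derives it. For positive programs, this is the semantics of [3].

**Guarded NP.** A formula of $\mathrm{GNP}^{\min}$ of width $k$ has the form

$$\Phi(\mathbf y)=\exists\mathbf X\,\bigl(\varphi\wedge\neg\exists\mathbf Y\,(\mathbf Y\subsetneq\mathbf X\wedge\psi)\bigr).\tag{1}$$

Here $\mathbf X$ ranges over tuples of relations of width $k$, $\varphi(\mathbf X,\mathbf y)$ is any first-order formula, and $\psi(\mathbf X,\mathbf Y,\mathbf y)$ is a universal first-order formula. Both may use negation and equality freely. The inclusion is componentwise and proper in some component.

When $\psi$ is false, we obtain GNP, the existential fragment of guarded second-order logic [11]. The query languages coGNP and $\mathrm{coGNP}^{\min}$ consist of the queries $D\mapsto\{\mathbf a\mid D\not\models\Phi(\mathbf a)\}$. Thus coGNP is universal guarded second-order logic.

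**Example 1.** GNP can say that some subset of a ternary relation covers each element exactly once. Minimality adds least fixed points. If $\varphi$ says that $X$ contains $A$ and is closed under $R$-successors, and $\psi$ says the same of $Y$, then $X$ must be the set of elements reachable from $A$. Further conjuncts of $\varphi$ may use $X$ in either polarity.

**Tools.** We write $M\equiv_r N$ if $M$ and $N$ satisfy the same first-order sentences of quantifier rank at most $r$. We add "over $W$" if parameters from a common subset $W$ are allowed. The *rank-$r$ type* of $(M,\mathbf a)$ is the set of formulas of rank at most $r$ that $\mathbf a$ satisfies. Besides Ramsey's theorem, we use three published results.

* *Rossman* [17, Section 5]. For every schema and every $r$, there is an $n$ with the following property. If finite structures $A$ and $B$ satisfy the same Boolean conjunctive queries (CQs) with at most $n$ variables, then there are finite $A'\equiv_r B'$ that are homomorphically equivalent to $A$ and $B$, respectively. (The original bounds the quantifier rank of the CQs. There are finitely many CQs of each rank up to equivalence.)
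* *Nešetřil–Rödl* [14], also [1]. For all finite linearly ordered relational structures $A,B$ and every $m$, there is such a structure $C$ in which every $m$-coloring of the copies of $A$ is constant inside some copy of $B$.
* *Gaifman* [10]. Every first-order sentence is equivalent to a Boolean combination of *basic local sentences*. Such a sentence asserts that there are $s$ elements, at pairwise distance greater than $2\rho$, whose pointed $\rho$-balls satisfy a given formula. Two elements are adjacent if they occur in a common fact.

## 3. OBDA and Guarded coNP

The following is our main result. It places no restriction on the schema or on the number of answer variables.

**Theorem 1.** *For every $k\ge1$ and every query $q$, the following are equivalent.*

1. *$q$ is preserved under homomorphisms and definable in $\mathrm{coGNP}^{\min}$ with width $k$.*
2. *$q$ is preserved under homomorphisms and definable in coGNP with width $k$.*
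3. *$q$ is preserved under homomorphisms and definable by a frontier-guarded program of width $k$, with negation and inequality.*
4. *$q$ is definable by a positive frontier-guarded program of width $k$.*

*A query satisfies these conditions for some $k$ if and only if it belongs to (GF,UCQ).*

The core of the proof is a normal form for sentences. Fix a schema $\sigma$ and a finite set of further symbols of arities $1,\dots,k$, called *labels*. The *guess rules* are

$$\bigvee_Q Q(x_{p_1},\dots,x_{p_i})\leftarrow R(x_1,\dots,x_a),$$

where $R\in\sigma$, $1\le i\le k$, the positions $p_1,\dots,p_i$ are distinct, and $Q$ ranges over the labels of arity $i$. We also count as a guess rule the requirement that every element has a unary label. On instances, it follows from the other rules.

**Theorem 2.** *Let $\mathcal C$ be the class of finite $\sigma$-structures that satisfy a $\mathrm{GNP}^{\min}$ sentence of width $k\ge1$. If $\mathcal C$ is closed under inverse homomorphisms, then there are labels of arity at most $k$ and a Boolean UCQ $q_1$ such that $A\in\mathcal C$ iff some expansion of $A$ satisfies the guess rules and falsifies $q_1$.*

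Empty unions and conjunctions are allowed in $q_1$.

**Proof of Theorem 1.** In a stable model of a frontier-guarded program, every IDB fact lies on a guarded set of $D$. Indeed, the rules remain satisfied, with negated atoms evaluated as before, when all other IDB facts are deleted.

For (3)⇒(1), let $\mathbf X$ be the IDB predicates. Let $\varphi$ say that the non-goal rules hold and no goal rule derives $\mathbf y$. Let $\psi$ be the conjunction of the non-goal rules, with $\mathbf Y$ in place of $\mathbf X$ in heads and positive body atoms.

For a positive program, the minimality condition can be omitted. Its query is preserved under homomorphisms, since models pull back along them. Hence (4) implies (2) and (3). The implication (2)⇒(1) is trivial.

Appendix A derives (1)⇒(4) from Theorem 2 by eliminating the answer variables. The resulting program has only guess rules and goal rules. The former are a GF-ontology and the latter define a UCQ. Their certain answers are the answers of the program, because a countermodel remains one when it is cut down to $D$ and the label facts on its active domain. Conversely, every (GF,UCQ) query satisfies (4) for some $k$ by [3, Theorem 7]. ∎

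By [3, Theorems 7 and 11], Theorem 1 also characterizes (GNFO,UCQ) and coGMSNP. For width 1, we can combine it with [3, Theorems 1 and 8] and the CSP dichotomy [6, 19].

**Corollary 1.** *Let $q$ be defined by a monadic disjunctive datalog program with negation and inequality under the stable model semantics. If $q$ is preserved under homomorphisms, then it belongs to ($\mathcal{ALC}$,UCQ), and its evaluation is in PTime or coNP-complete.*

## 4. Guarded NP and GMSNP

We now prove Theorem 2. Fix $\sigma$, $k$, a sentence of the form (1), and its class of models $\mathcal C$, closed under inverse homomorphisms.

### 4.1 Canonical Expansions

A *cell* of a structure is a guarded set of its $\sigma$-reduct with at most $k$ elements. A *$j$-cell* has exactly $j$ elements. An *enumeration* of a cell lists it without repetitions. A structure over a schema $\tau\supseteq\sigma$ is *admissible* if the entries of each fact over $\tau\setminus\sigma$ form a cell.

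A homomorphism $\pi:F\to A$ is *tight* if it maps the substructure on each cell isomorphically onto a substructure of $A$. It then induces a bijection between any two cells with the same image. An expansion of $F$ is *canonical* if all these bijections are isomorphisms in the expansion.

**Proposition 1.** *There are $\tau\supseteq\sigma$ and $r\ge1$ with the following property. If $A\in\mathcal C$ and $\pi:F\to A$ is tight, then $F$ has a canonical admissible $\tau$-expansion $F^*$ such that every $N\equiv_r F^*$ has its $\sigma$-reduct in $\mathcal C$.*

The proof is in Appendix B. In outline, we glue many copies of $F$ into a structure that still maps to $A$ and therefore has a witness for (1). The witness is canonical on some copy. The surroundings of that copy can be replaced by separate pieces, one for each cell, and these pieces can then be attached to $N$ instead.

### 4.2 Forbidden Patterns

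Take $\tau$ and $r$ from Proposition 1. For $1\le i\le k$ and each $\tau$-structure $\theta$ on $\{1,\dots,i\}$, introduce an $i$-ary label $Q_\theta$. Let $\lambda$ consist of $\sigma$ and these labels.

For an admissible $\tau$-structure $M$, let $M^\sharp$ be its $\sigma$-reduct, expanded by $Q_\theta(\mathbf a)$ whenever $\mathbf a$ enumerates a cell and is an embedding of $\theta$ into $M$. A $\lambda$-structure is *fully labeled* if every enumeration of a non-empty cell has at least one label.

**Lemma 1.** *There is an equality-free Boolean UCQ $q_0$ over $\lambda$ such that*

*(a) every $A\in\mathcal C$ has an admissible $\tau$-expansion $M$ with $M^\sharp\not\models q_0$;*

*(b) every fully labeled $E\not\models q_0$ has its $\sigma$-reduct in $\mathcal C$.*

**Proof.** Turn a $\lambda$-structure $F$ into a $\tau$-structure $\nu(F)$ as follows.

1. Keep the elements that have a unary label.
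2. Keep a $\sigma$-fact if every enumeration of every non-empty set of at most $k$ of its entries has a label.
3. For each fact $Q_\theta(\mathbf a)$ whose entries form a cell of what was kept, add on $\mathbf a$ the facts of $\theta$. Then drop the labels.

This is a first-order interpretation. So there is an $r'$ such that $F\equiv_{r'}F'$ implies $\nu(F)\equiv_r\nu(F')$. The construction has two further properties. A homomorphism $F\to M^\sharp$ restricts to a tight homomorphism $\nu(F)\to M$. And if $E$ is fully labeled, a homomorphism $E\to F'$ is also a homomorphism between the $\sigma$-reducts of $E$ and $\nu(F')$.

Let $n$ be given by Rossman's theorem for $\lambda$ and $r'$. Write $T(E)$ for the set of equality-free Boolean CQs with at most $n$ variables that hold in $E$. Call an admissible $M$ *safe* if every fully labeled $E$ with $T(E)\subseteq T(M^\sharp)$ has its $\sigma$-reduct in $\mathcal C$.

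We claim that every $A\in\mathcal C$ has a safe expansion. Otherwise, each of its finitely many admissible expansions $M$ has a counterexample $E_M$. Looking at the connected components of a CQ shows that $T(M^\sharp\sqcup E_M)=T(M^\sharp)$. Rossman's theorem therefore gives structures with

$$F_M\to M^\sharp,\qquad F_M\equiv_{r'}F'_M,\qquad E_M\to F'_M.$$

Let $F$ be the disjoint union of $A$ and the $\sigma$-reducts of all $\nu(F_M)$. These maps and the identity on $A$ give a tight homomorphism $F\to A$. Take $F^*$ from Proposition 1, and let $M$ be its restriction to the summand $A$.

Since $F^*$ is canonical and admissible, its restriction to the summand indexed by this $M$ is exactly $\nu(F_M)$: both arise by pulling back $M$ on every cell. Replace that summand by $\nu(F'_M)$. The result is $\equiv_r F^*$, so its $\sigma$-reduct is in $\mathcal C$. The $\sigma$-reduct of $E_M$ maps to it, a contradiction.

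For each of the finitely many sets $T(M^\sharp)$ with $M$ safe, form the disjunction of the equality-free CQs with at most $n$ variables outside that set. Let $q_0$ be the conjunction of these disjunctions, written as a UCQ. Then $E\not\models q_0$ iff $T(E)\subseteq T(M^\sharp)$ for some safe $M$. This gives (a) and (b). ∎

### 4.3 Removing Inequality

Being fully labeled is a condition on tuples of *distinct* elements, whereas guess rules cannot test for distinctness. A further Ramsey argument closes this gap.

**Proof of Theorem 2.** Close $q_0$ under identification of variables, and discard the disjuncts in which a label atom repeats a variable. For each remaining disjunct $p$ and each linear order $<$ of its variables, obtain $p^<$ by sorting the arguments of every atom $Q_\theta(\mathbf x)$ and permuting $\theta$ accordingly. Let $q_1$ be the union of all $p^<$.

Suppose that an expansion of $A$ satisfies the guess rules and falsifies $q_1$. Order $A$ linearly. For each non-empty cell, choose one label of its increasing enumeration, and give the other enumerations the correspondingly permuted labels. This defines a fully labeled expansion $E$ of $A$. If $E\models q_0$, then some remaining disjunct $p$ has an injective match in $E$. Ordering its variables by this match, we obtain a match of $p^<$ in the given expansion, which is impossible. Hence $A\in\mathcal C$ by Lemma 1(b).

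Conversely, let $A\in\mathcal C$. Let $A_m$ have domain $A\times\{1,\dots,m\}$ and all facts whose projection is a fact of $A$. Then $A_m\in\mathcal C$, so it has an expansion $M$ as in Lemma 1(a).

For large $m$, Ramsey's theorem gives a set $I\subseteq\{1,\dots,m\}$ with two properties. Its size is at least $k$ and at least the number of variables of each disjunct of $q_1$. And for $u_1<\dots<u_i$ in $I$, the truth of

$$Q_\theta\bigl((a_1,u_1),\dots,(a_i,u_i)\bigr)$$

in $M^\sharp$ depends only on $\theta$ and $a_1,\dots,a_i$. Define $Q_\theta(a_1,\dots,a_i)$ on $A$ by this truth value.

The guess rules hold, because entries at distinct positions of a fact, paired with distinct indices, enumerate a cell of $A_m$. A match of $p^<$ would lift to $M^\sharp$ by pairing the value of the $t$-th variable with the $t$-th element of $I$. In $M^\sharp$, the queries $p^<$ and $p$ are equivalent, and $p$ implies $q_0$. So $q_1$ is false in this expansion of $A$. ∎

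## 5. Limits of the Characterization

The query "$R$ has a directed cycle" is preserved under homomorphisms. It becomes definable under each of the following changes to $\mathrm{coGNP}^{\min}$.

* *Allowing one unguarded binary relation.* The complement says that $R$ is contained in a strict linear order.
* *Using GNP in place of its complement.* The query says that some non-empty set contains an $R$-successor of each of its elements.
* *Allowing $\psi$ to have the prefix $\forall\exists$.* Let $X$ be the whole domain, and let $\psi$ say that every element outside $Y$ has an $R$-successor outside $Y$.

Theorem 1 fails after any one of these changes, by the next proposition.

**Proposition 2.** *The directed cycle query does not belong to (GF,UCQ).*

The levels of Theorem 1 are also distinct, so no fixed width accounts for all of (GF,UCQ). The separating queries generalize the one in [3, Proposition 1].

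**Proposition 3.** *For every $k\ge1$, some Boolean query is definable by a positive frontier-guarded program of width $k+1$, but not in $\mathrm{coGNP}^{\min}$ with width $k$.*

Both propositions are proved in Appendix C.

## 6. Conclusion

Guarded ontology-mediated queries exhaust the homomorphism-preserved part of guarded coNP, even with minimization subject to a universal condition. Any classification of their data complexity therefore applies to that semantically defined class as well.

We leave three questions open. Our proof gives no elementary bound on the size of the positive program, and we do not know whether one exists. We also do not know whether Theorem 1 holds in the presence of a built-in linear order, or whether it has an analogue for relations guarded by cliques.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1, (1)⇒(4).** Let $q$ be a query over $\mathbf S$ that is preserved under homomorphisms and is the complement of a formula (1). We may assume that $k$ is at most the maximal arity in $\mathbf S$.

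A *pattern* $\alpha$ is an $\mathbf S$-structure whose elements are listed, possibly with repetitions, by a tuple $\mathbf c$ of the arity of $q$. For Boolean $q$, we use a single empty pattern. There are finitely many patterns up to isomorphism.

Let $\sigma_\alpha$ have a symbol $R_f$ for each $R\in\mathbf S$ and each way $f$ of filling a proper, possibly empty, subset of its positions with elements of $\alpha$. A $\sigma_\alpha$-structure $A$, taken disjoint from $\alpha$, determines a set of $\mathbf S$-facts $D(A)$. It consists of the facts of $\alpha$ and the facts abbreviated by those of $A$. Call $A$ *proper* if $D(A)$ is non-empty and mentions all of $\mathbf c$. Put

$$\mathcal C_\alpha=\{A\mid A\text{ is not proper, or }\mathbf c\notin q(D(A))\}.$$

This class is closed under inverse homomorphisms.

*The class $\mathcal C_\alpha$ is defined by a $\mathrm{GNP}^{\min}$ sentence of width $k$.* Encode each guessed relation $X$ on $D(A)$ by relations $X_f$ on $A$. Encode each possible $X$-fact inside $\alpha$ by a unary flag that is either full or empty. All these relations have width $k$. Translate quantifiers by distinguishing the elements of $\alpha$ from the elements of $A$ that occur in a $\sigma_\alpha$-fact.

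The new first-order part says that either $A$ is not proper and all guessed relations are empty, or $A$ is proper and they encode relations of width $k$ satisfying $\varphi(\mathbf c)$. The new universal part says that the flags of $\mathbf Y$ are full or empty and that the translation of $\psi$ holds. It is universal because occurrence in a fact is an existential condition used only as a premise, and flags can be read at a universally quantified element.

*Recovering $q$ from these classes.* For a homomorphism $g:\alpha\to D$, let $D_g$ be the $\sigma_\alpha$-structure on the active domain of $D$ in which $R_f$ is read as $R$, with the $g$-images in the filled positions. We claim that

$$\mathbf a\in q(D)\iff D_g\notin\mathcal C_\alpha\text{ for some }\alpha\text{ and }g\text{ with }g(\mathbf c)=\mathbf a.\tag{2}$$

From right to left, $g$ and the identity give a homomorphism $D(D_g)\to D$. From left to right, let $g$ be an isomorphism onto the substructure on $\mathbf a$. Sending $\mathbf a$ to $\mathbf c$ and fixing all other elements is then a homomorphism $D\to D(D_g)$.

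*The program.* Apply Theorem 2 to each $\mathcal C_\alpha$, using disjoint sets of labels, and call the resulting UCQ $q_\alpha$. Add to each set one *blank* label of each arity. The program has the guess rules over $\mathbf S$ for each enlarged set of labels. It also has the goal rules $\mathsf{goal}(\mathbf c)\leftarrow\alpha\wedge\beta$, where $\beta$ is

* a disjunct of $q_\alpha$, or
* the body of a guess rule over $\sigma_\alpha$, together with a blank on the tuple in its head, or
* a unary blank atom for $\alpha$.

Here the elements of $\alpha$ are read as variables, $\alpha$ as the conjunction of its facts, and each $R_f$-atom as the $R$-atom it abbreviates. We add active domain conditions, expanded into $\mathbf S$-atoms, to make the rules well formed.

Fix $\mathbf a$ and $\alpha$. If $\mathbf c\mapsto\mathbf a$ is not a homomorphism, no goal rule for $\alpha$ derives $\mathbf a$. If it is a homomorphism $g$, then the labels for $\alpha$ can avoid deriving $\mathbf a$ exactly when $D_g\in\mathcal C_\alpha$. Indeed, an expansion given by Theorem 2 can be completed by putting blanks on unlabeled tuples. Conversely, the goal rules exclude blanks wherever Theorem 2 requires a label. The choices for different patterns are independent, so the program defines $q$ by (2). ∎

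## Appendix B. Proofs for Section 4

### B.1 Convex Ramsey Systems

A *$j$-complex* is a finite non-empty set of vertices with a family of *faces* and a map $\pi$ from the vertices to an index set. Faces have at most $j$ vertices and are closed under subsets. The empty set is a face, and so is every singleton if $j\ge1$. The map $\pi$ is injective on faces.

A *system* for a $j$-complex $\Delta$ is a $j$-complex with a finite indexed family of *copies*. Each copy is an induced subcomplex with a fixed $\pi$-preserving isomorphism from $\Delta$. Every vertex and every face must lie in a copy. A copy is *canonical* for a coloring of the faces if the colors of its faces depend only on their $\pi$-images.

The *incidence graph* of a system has the vertices and the copies as nodes, and joins each copy to its vertices. A set of nodes *avoids* a copy $Z$ if it contains neither $Z$ nor a vertex of $Z$. The system is *$\ell$-convex* if, whenever a connected set $Y$ of at most $\ell$ nodes avoids $Z$, the vertices of $Z$ adjacent to $Y$ form a face. For $\ell\ge1$, this implies that two copies meet in a face. Convexity does not exclude short cycles.

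**Lemma 2.** *For all $\Delta$, $\ell$ and $m$, there is an $\ell$-convex system for $\Delta$ in which every $m$-coloring of the faces has a canonical copy.*

**Proof.** For $j=0$, one copy suffices. For $j\ge1$, we use induction on $\ell$, for all complexes simultaneously.

For $\ell=0$, convexity is vacuous. Order the index set, and order $\Delta$ so that $\pi$ is monotone. Represent $\pi$ by unary relations and the faces by relations holding on their increasing enumerations. Faces with the same $\pi$-image are now isomorphic ordered substructures. Apply the Nešetřil–Rödl theorem successively, once for each such image. Keep the vertices and faces that lie in copies of $\Delta$.

Now let $\ell\ge1$. Let $\Theta$ be a system given by the case $\ell=0$, with non-empty faces $e_1,\dots,e_N$. We construct systems $P_0,\dots,P_N$ for $\Delta$. Each has a $\pi$-preserving projection $p$ to $\Theta$ that maps every copy isomorphically onto a copy. The system $P_0$ consists of disjoint copies, one above each copy of $\Theta$.

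Given $P=P_{i-1}$, let $B$ be its subcomplex induced on $p^{-1}(e_i)$, with index map $p$. The induction hypothesis gives an $(\ell-1)$-convex system $\Lambda$ for $B$ and $m$ colors, with copies $B^t$. Extend each $B^t$ to a copy $P^t$ of $P$, using fresh vertices for each $t$. Let $P_i$ be the union of the $P^t$, with all their copies of $\Delta$. Each $P^t$ is induced in $P_i$, because $B^t$ is induced in $\Lambda$.

*Canonical copies.* Color the faces of $P_N$. By the choice of $\Lambda$, there is a copy of $P_{N-1}$ in which all faces projecting onto $e_N$ have one color. Continuing downwards, we reach a copy of $P_0$ in which the color of a face depends only on its projection. This colors the faces of $\Theta$. The copy above a canonical copy of $\Theta$ is canonical.

*Convexity.* The system $P_0$ is $\ell$-convex. Assume that $P_{i-1}$ is. Let $Z$ be a copy of $P_i$, belonging to $P^0$ say, and let $Y$ be a connected set of at most $\ell$ nodes that avoids $Z$. The only nodes of $P^0$ with neighbors outside $P^0$ are vertices of $B^0$.

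Suppose first that $Y$ has no node in $P^0$. Its neighbors in $Z$ then project into $e_i\cap p(Z)$. This is a face of the induced copy $p(Z)$, so the neighbors form a face of $Z$.

Otherwise, consider a component $Y'$ of $Y$ minus the nodes of $P^0$. It has at most $\ell-1$ nodes. Map it to the incidence graph of $\Lambda$ by fixing the vertices of $\Lambda$ and sending every other node of $P^t$ to the node $B^t$. The image is connected, avoids $B^0$, and is adjacent to every neighbor of $Y'$ in $P^0$. These neighbors therefore form a face of $B^0$.

Choose a copy of $\Delta$ in $P^0$ that contains this face. It is not $Z$, since the face contains a vertex of $Y$. Replace $Y'$ by this single node. Doing so for every $Y'$ produces a connected set of at most $\ell$ nodes of $P^0$ that avoids $Z$ and is adjacent to all neighbors of $Y$ in $Z$. By convexity of $P^0$, these neighbors form a face. ∎

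**Lemma 3.** *Given also $K\ge1$, the system in Lemma 2 can be chosen with the following property. If each face of size $j$ vetoes at most $K$ copies containing it, then every $m$-coloring has a canonical copy that is not vetoed.*

**Proof.** For $j=0$, take $K+1$ disjoint copies. For $j\ge1$, apply Lemma 2 to $\Delta\sqcup\Delta$ with $m(2K+1)$ colors, and use the halves of the double copies as copies.

To check convexity, let $Y$ be a connected set of at most $\ell$ nodes that avoids a half $Z$, and let $Z'$ be the other half. Delete $Z'$ and its vertices from $Y$. The neighbors in $Z\cup Z'$ of each remaining component form a face, so they lie in one half. If nothing was deleted, we are done. Otherwise, every component is adjacent to a vertex of $Z'$, and $Y$ has no neighbor in $Z$.

Whenever a face vetoes a half, draw an arc from that face to its twin in the other half. The resulting digraph has no loops and out-degree at most $K$, so it has a proper coloring with $2K+1$ colors. Combine this with the given coloring. In a canonical double copy, twins have equal colors, so neither half is vetoed. ∎

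### B.2 Separating the Surroundings of a Copy

Let $\mathbf d$ be a tuple of distinct elements of $M$. Suppose that $\mathbf a\mapsto\mathbf d$ is an isomorphism between substructures of $N$ and $M$. To *attach* $(N,\mathbf a)$ at $\mathbf d$ is to add a fresh copy of $N$ and identify $\mathbf a$ with $\mathbf d$. We call this copy a *piece*. The tuples may be empty. We use two standard consequences of Ehrenfeucht–Fraïssé games.

* *Composition.* Replacing a piece attached to $M$ by one of the same rank-$r$ type preserves $\equiv_r$ over $M$.
* *Absorption.* If $r$ pieces of one rank-$r$ type are attached to $M$ at $\mathbf d$, then attaching another of that type at $\mathbf d$ preserves $\equiv_r$ over $M$.

Given a tight homomorphism to $A$, we fix a linear order on $A$. Each cell then has an *increasing* enumeration, which we use unless stated otherwise.

**Lemma 4.** *Let $0\le j\le k$, $\tau\supseteq\sigma$, $r\ge1$, and a tight $\pi:F\to A$ be given. There is a $\sigma$-structure $G$ with a tight $\pi:G\to A$ such that the following holds. Let $H$ arise from an admissible $\tau$-expansion of $G$ by attaching pieces at cells of size less than $j$. Then $G$ has a substructure $Z$, isomorphic to $F$ by a $\pi$-preserving map, with these properties.*

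*(i) The cells of $G$ contained in $Z$ are the cells of $Z$.*

*(ii) For cells $d$ of $Z$ with $|d|\le j$, the rank-$r$ type of $(H,d)$ depends only on $\pi(d)$.*

*(iii) For some $s$, the following structures satisfy $M_1\equiv_r M_2$ over $Z$. To obtain $M_1$, attach to $H$ $s$ copies of $(H,d)$ at every cell $d$ of $Z$ with $|d|<j$. To obtain $M_2$, attach the same pieces to the substructure of $H$ on $Z$, and also one copy of $(H,e)$ at every $j$-cell $e$ of $Z$.*

**Proof.** For a $\tau$-structure $M$ and a subset $U$, let $M/U$ have domain $M\setminus U$. It has one relation for each way of filling a proper subset of the positions of a $\tau$-relation with elements of $U$. For each $u\in U$, it also has a unary relation for adjacency to $u$. Its adjacency graph is that of $M$ with $U$ deleted. When $U\subseteq Z$, we regard it as a structure over the schema of $M/Z$, with the remaining relations empty.

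*Parameters.* Up to renaming, the schema of $H/Z$ depends only on $\tau$ and $|F|$. Apply Gaifman's theorem to its finitely many inequivalent sentences of rank at most $r$. Let $\rho,s,b\ge1$ bound the radii, the numbers of witnesses, and the ranks of the relativized local formulas that occur. The *local type* of an element is the rank-$b$ type of its pointed $\rho$-ball. Let $T$ bound the number of local types in structures $M/e$ with $|e|=j$.

Apply Lemma 3 to the complex of cells of $F$ of size at most $j$. Use $\ell=9(j+1)\rho$, $K=sT$, and one color for each rank-$r$ type of a $\tau$-structure with at most $j$ distinguished elements. Obtain $G$ by placing the facts of $F$ on every copy.

Every cell of $G$ is a cell of some copy, so $\pi:G\to A$ is tight. Two copies meet in a face, and by tightness they have the same facts there. Hence every copy is a substructure and satisfies (i).

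*Consequences of convexity.* We need two properties of $H$.

(a) For every copy $Z$, the elements of $Z$ adjacent to a given $3\rho$-ball of $H/Z$ form a cell of size at most $j$.

(b) If distinct copies $Z,Z'$ contain a $j$-cell $e$, then $Z\setminus e$ and $Z'\setminus e$ have distance greater than $4\rho$ in $H/e$.

For (a), take at most $j+1$ of these elements. They are adjacent to a connected subset $Y$ of the ball with $|Y|\le3\rho(j+1)+1$. If $Y$ misses $G$, it lies in one piece, and the claim follows from (i). Otherwise, since pieces are attached at cliques, $Y\cap G$ is connected and has the same neighbors in $Z$. Take a spanning tree of it and an edge to each chosen element. Each of these edges lies in a copy other than $Z$. Adding these copies to $Y\cap G$ gives a connected set of at most $\ell$ nodes in the incidence graph. So the chosen elements form a face. As faces have at most $j$ elements, (a) follows.

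For (b), a path of length at most $4\rho$ can be shortened to lie in $G$. Let $z$ be its last element in $Z$. Take the rest of the path, a copy containing each edge after $z$, and the node $Z'$. This is a connected set of at most $\ell$ nodes that avoids $Z$. It is adjacent to the $j+1$ elements of $e\cup\{z\}$, which is impossible.

*Choice of $Z$.* Color each face $d$ by the rank-$r$ type of $(H,d)$. Say that a copy $Z$ containing a $j$-cell $e$ *sees* a local type at $e$ if some element of that type in $H/e$ is within distance $\rho$ of $Z\setminus e$. Let $e$ veto each copy that sees a type seen at $e$ by at most $s$ copies. Then $e$ vetoes at most $K$ copies. Choose a canonical copy $Z$ that is not vetoed. It satisfies (ii).

*Proof of (iii).* The structures $M_1$ and $M_2$ agree on $Z$, so it suffices to show $N_1\equiv_r N_2$ for $N_i=M_i/Z$. We have

$$N_1=H/Z\ \sqcup\ S,\qquad N_2=\bigsqcup_e H/e\ \sqcup\ S.$$

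Here $e$ ranges over the $j$-cells of $Z$, and $S$ consists of $s$ copies of $H/d$ for each smaller cell $d$ of $Z$.

The *attachment* of an element is the set of elements of $Z$ whose adjacency relation meets its $\rho$-ball. It is determined by the local type. Call a local type *abundant* if, in each of $N_1$ and $N_2$, it has $s$ realizations at pairwise distance greater than $2\rho$. We repeatedly use one observation: for $U\subseteq U'\subseteq Z$, a ball of $H/U'$ with no neighbor in $U'\setminus U$ coincides with the ball of the same center and radius in $H/U$.

All elements of $S$ have abundant type. So does every element of $H/Z$ or $H/e$ whose attachment $d$ has size less than $j$. Indeed, $d$ is a cell, and the ball of the element reappears in $H/d$.

Let $V$ be the set of elements of $H/Z$ whose attachment has size $j$. Let $y\in V$ have attachment $e$. By (a), its $3\rho$-ball has no other neighbor in $Z$, so this ball is the same in $H/e$. Let $f(y)$ be the element $y$ of the summand $H/e$ of $N_2$. Elements of $V$ within distance $2\rho$ have the same attachment, again by (a). Thus $f$ preserves local types, and it preserves and reflects distances up to $2\rho$.

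Now let $y$ be an element of the summand $H/e$ with attachment $e$. If its distance from $Z\setminus e$ exceeds $\rho$, its $\rho$-ball has the same elements in $H/Z$. By (a), its attachment there is also $e$, so $y\in f(V)$.

Otherwise, $Z$ sees the type of $y$ at $e$, and hence so do $s$ other copies. By (b), their witnesses have pairwise distance greater than $2\rho$, and distance greater than $\rho$ from $Z\setminus e$. By the previous case, they lie in $f(V)$. So the type of $y$ is abundant.

We have shown that all elements of $N_1\setminus V$ and of $N_2\setminus f(V)$ have abundant type. Consider one of our basic local sentences. If an element of abundant type satisfies its local formula, the sentence holds in both structures. If not, all its possible witnesses lie in $V$ and $f(V)$, and $f$ shows that it has the same truth value in both. Hence $N_1\equiv_r N_2$. ∎

### B.3 Proof of Proposition 1

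Lemma 4 duplicates $H$ at cells of size less than $j$, which could falsify $\varphi$. We make such duplication harmless by induction on $j$.

A *guessed fact* is a fact over one of the relations $\mathbf X$ of (1). Let $\tau$ contain $\sigma$ and $\mathbf X$. An isomorphism-closed class $\mathcal G$ of admissible $\tau$-structures is *$(j,r)$-good* if it satisfies three conditions.

(G1) The $\sigma$-reducts of its members are in $\mathcal C$.

(G2) Let $M\in\mathcal G$ and $N\equiv_r M$ over a possibly empty set $W$. If every guessed fact of $N$ lies inside $W$ or inside a substructure of $N$ that belongs to $\mathcal G$, then $N\in\mathcal G$.

(G3) If two members intersect in a common cell of size less than $j$ and agree on it, then their union is a member.

Consider the following statement.

> $\mathsf S(j)$: There are $\tau$ and $r\ge1$ such that every structure with a tight homomorphism to a member of $\mathcal C$ has an expansion in some $(j,r)$-good class of $\tau$-structures.

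The class may depend on the structure, but $\tau$ and $r$ may not.

**Base case.** Let $\mathcal G$ consist of the admissible $(\sigma\cup\mathbf X)$-structures that satisfy $\varphi$ and the minimality condition in (1). Its reducts are exactly the members of $\mathcal C$, and (G3) is vacuous for $j=0$. Let $r$ bound the ranks of $\varphi$, of $\psi$, and of a sentence expressing admissibility.

For (G2), only the minimality of $N$ needs proof. Suppose that $\mathbf Y\subsetneq\mathbf X$ satisfies $\psi$ in $N$. Since $\psi$ is universal, the restriction of $\mathbf Y$ to any substructure satisfies it too. So $\mathbf Y$ omits no fact from a substructure in $\mathcal G$, and all omitted facts lie inside $W$. That deleting precisely these facts satisfies $\psi$ is a sentence of rank at most $r$ with parameters in $W$. It therefore holds in $M$, contrary to the minimality of $M$. This proves $\mathsf S(0)$.

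**Inductive step.** Assume $\mathsf S(j)$, with $\tau$ and $r$, for some $j\le k$. We derive $\mathsf S(j+1)$, and for $j=k$ also Proposition 1.

Let $A\in\mathcal C$ and let $\pi:F\to A$ be tight. Take $G$ from Lemma 4, and expand it to a member of a $(j,r)$-good class $\mathcal G$. Consider the pairs $(M,\mathbf a)$ where $M\in\mathcal G$ and $\mathbf a$ enumerates a cell of size at most $j$. Fix one *representative* for each rank-$r$ type of such pairs.

To *saturate* a cell of size less than $j$, attach at each of its enumerations $r$ copies of every representative that can be attached there. Obtain $H$ by saturating all cells of size less than $j$ in the expanded $G$. Then $H\in\mathcal G$ by (G3). By absorption, further pieces of the above kind at a saturated cell make no difference up to $\equiv_r$. Choose $Z$ for this $H$ by Lemma 4.

For $j\ge1$, let $\tau'$ extend $\tau$ by a fresh $j$-ary symbol $P_t$ for each rank-$r$ type $t$ of a $\tau$-structure with $j$ distinguished elements. An admissible $\tau'$-structure is *marked* if

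* the new symbols hold only on enumerations of $j$-cells,
* each $j$-cell carries exactly one new fact $P_t(\mathbf e)$, and
* this $t$ has a representative that can be attached at $\mathbf e$ in the $\tau$-reduct.

For $j=0$, put $\tau'=\tau$, and regard the empty cell of every admissible structure as marked by the type of $H$.

For marked $E$, obtain $E^+$ from its $\tau$-reduct as follows. Attach the representative of $t$ at each $\mathbf e$ marked by $t$, and saturate every cell of $E$ of size less than $j$. For a cell $d$ with $|d|\le j$, let $d^+$ be the substructure of $E^+$ formed by $d$ and the pieces attached at subsets of $d$. It depends only on the substructure of $E$ on $d$. All pieces are substructures of $E^+$ that belong to $\mathcal G$. If $E_0$ is a marked substructure of $E$, then $E_0^+$ is a substructure of $E^+$.

Let $\mathcal G'$ be the class of marked $E$ such that $E^+\in\mathcal G$ and

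$$E^+\equiv_r d^+\text{ over }d\qquad\text{for every cell }d\text{ of }E\text{ with }|d|\le j.\tag{3}$$

Let $F^*$ be the substructure of $H$ on $Z$, with the increasing enumeration of each $j$-cell $e$ marked by the type of $(H,e)$. By Lemma 4(i), it is a marked expansion of $F$.

**Claim 1.** $F^*\in\mathcal G'$.

In both structures of Lemma 4(iii), saturate the cells of $Z$ of size less than $j$. By composition, they remain $\equiv_r$ over $Z$. By absorption, the first is $\equiv_r H$ over $Z$. By absorption and composition, the second is $\equiv_r(F^*)^+$ over $Z$. Thus

$$(F^*)^+\equiv_r H\text{ over }Z.$$

Every fact of $(F^*)^+$ lies inside $Z$ or inside a piece. So $(F^*)^+\in\mathcal G$ by (G2).

For (3), it remains to show that $H\equiv_r d^+$ over $d$. In $H$, saturate once more all subsets of $d$ of size less than $j$. This preserves $\equiv_r$ over $d$. If $|d|=j$, the result is $d^+$ with the representative at $d$ replaced by $(H,d)$. If $|d|<j$, it is $d^+$ with an additional piece $(H,d)$. Composition and absorption, respectively, prove the claim.

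**Claim 2.** *There is an $r'$, depending only on $\tau$, $r$, $j$ and $k$, with the following property. If $E\in\mathcal G'$ and $N\equiv_{r'}E$ over $W$, then $N$ is marked, satisfies (3), and has $N^+\equiv_r E^+$ over $W$.*

Being marked is expressible with bounded quantifier rank. We play the $r$-round game on $E^+$ and $N^+$ using an auxiliary game on $E$ and $N$. A move in $E$ or $N$ is answered as in the auxiliary game. For any other move, in a piece attached at $\mathbf d$, play the at most $j$ elements of $\mathbf d$ in the auxiliary game. If enough rounds remain, the reply enumerates a cell with the same $\tau'$-facts. The same pieces are attached there, and we answer with the corresponding element of the corresponding piece. This is a winning strategy.

For (3), first use at most $j$ additional rounds to match a given cell of $N$ with a cell of $E$. Then play as before and apply (3) for $E$.

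**Claim 3.** *$\mathcal G'$ is $(j+1,r')$-good.*

Condition (G1) holds because the $\sigma$-reduct of $E$ maps to that of $E^+$.

For (G2), let $N\equiv_{r'}E\in\mathcal G'$ over $W$ satisfy its hypothesis. A guessed fact of $N^+$ lies inside $W$, inside a piece, or inside $E_0^+\in\mathcal G$ for some substructure $E_0\in\mathcal G'$ of $N$. Claim 2 and (G2) for $\mathcal G$ give $N\in\mathcal G'$.

For (G3), let $E$ be the union of $E_1,E_2\in\mathcal G'$, which intersect in a common cell $d$ with $|d|\le j$ and agree on it. Every cell of $E$ is a cell of $E_1$ or $E_2$, so $E$ is marked. The structure $E^+$ arises from $E_1^+$ by replacing $d^+$, viewed as one piece attached at $d$, by $E_2^+$. By (3) for $E_2$ and composition, $E^+\equiv_r E_1^+$ over $E_1$. Symmetrically, $E^+\equiv_r E_2^+$ over $E_2$. This gives (3) for $E$. Every fact of $E^+$ lies in one of the substructures $E_1^+$ and $E_2^+$, so $E^+\in\mathcal G$ by (G2).

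Claims 1 and 3 prove $\mathsf S(j+1)$, with $\tau'$ and $r'$.

**The last stage.** Let $j=k$. By Lemma 4(ii), $F^*$ is canonical. Let $N\equiv_{r'}F^*$. By Claim 2, $N$ is marked and $N^+\equiv_r(F^*)^+$.

Every guessed fact of $N$ lies on a cell, and every cell of $N$ has a piece attached to it. For a $k$-cell, this is the piece named by its mark. A smaller cell is isomorphic to a cell $d$ of $F^*$, so saturation attaches the representative of $(H,d)$ to it. Hence every guessed fact of $N^+$ lies in a piece, and $N^+\in\mathcal G$ by (G2) with $W=\emptyset$.

By (G1) and closure under inverse homomorphisms, the $\sigma$-reduct of $N$ is in $\mathcal C$. Proposition 1 thus holds with $\tau'$ and $r'$. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 2.** Otherwise, Appendix A gives a program for the query that consists of guess rules and of goal rules with at most $n\ge2$ variables. A long directed path $v_0,v_1,\dots$ has an expansion that satisfies the guess rules and no goal body. Keep only its label facts on guarded sets.

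By the pigeonhole principle, there are $i$ and $i'>i+n$ such that the expanded segments $v_i,\dots,v_{i+n}$ and $v_{i'},\dots,v_{i'+n}$ are isomorphic. Identify the ends of the segment $v_i,\dots,v_{i'}$. The resulting expanded cycle satisfies the guess rules. Any $n$ of its elements induce a disjoint union of arcs, each isomorphic to a segment of the expanded path. So it satisfies no goal body, a contradiction. ∎

**Proof of Proposition 3.** Let $A,B$ be unary and let $P$ have arity $k+2$. The query asks for a $k$-tuple $\mathbf b$ and elements $a_0,\dots,a_N$, with $N\ge1$, such that $A(a_0)$, $B(a_N)$, and $P(a_{i-1},\mathbf b,a_i)$ for $1\le i\le N$. It is defined by the rules

$$T(\mathbf z,y)\leftarrow A(x)\wedge P(x,\mathbf z,y),\qquad T(\mathbf z,y)\leftarrow T(\mathbf z,x)\wedge P(x,\mathbf z,y),\qquad\mathsf{goal}\leftarrow T(\mathbf z,y)\wedge B(y).$$

By Theorem 1, it suffices to rule out a positive program of width $k$. Suppose there is one, with at most $n$ atoms in each body. Let $c$ be the number of possible sets of IDB facts on $k$ named elements, and put $N=nc+1$.

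Consider the $(k-1)$-complex formed by $N$ disjoint $k$-tuples. Its faces are the proper subsets of each tuple, and $\pi$ records positions. Take a 1-convex system from Lemma 2, with enough colors for the coloring below. Let $D$ consist of $A(a_0)$, $B(a_N)$, and all facts $P(a_{i-1},\mathbf b,a_i)$ where $\mathbf b$ is the $t$-th tuple of a copy and $t\ne i$. Distinct copies share fewer than $k$ vertices, so the query is false in $D$.

Take a model $M$ of the program on $D$ that satisfies no goal body. Color each face $f$ by the IDB facts on $f\cup\{a_0,\dots,a_N\}$, naming the vertices of $f$ by their positions. Let $\mathbf b^1,\dots,\mathbf b^N$ be the tuples of a canonical copy. Choose a set $J$ of $n+1$ indices whose tuples carry the same IDB facts. An IDB fact that mentions all of $\mathbf b^t$ mentions nothing else. Hence the IDB facts on $\mathbf b^t\cup\{a_0,\dots,a_N\}$ are the same for all $t\in J$, up to renaming $\mathbf b^t$.

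Put these facts on a single tuple $\mathbf b$ and $a_0,\dots,a_N$. Add $A(a_0)$, $B(a_N)$, and all $N$ facts $P(a_{i-1},\mathbf b,a_i)$. A match of a rule body in this structure omits the $t$-th of these facts for some $t\in J$. It therefore transfers to $M$ by $\mathbf b\mapsto\mathbf b^t$. So the rule is not a goal rule, and its head is satisfied. We have found a model without a goal on an instance where the query is true, a contradiction. ∎
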